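\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,enumitem,hyperref}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\1}{\mathbf 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\CL}{C_{\mathrm{Loj}}}
\newcommand{\Cd}{C_{\mathrm{dec}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Lip}{Lip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defi}[theorem]{Definition}

\begin{document}

\title[Optimal error bounds for RMSprop]{Optimal error bounds for the RMSprop optimizer\\ without non-degeneracy of the noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

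\begin{abstract}
Dereich and Jentzen recently bounded the error of RMSprop on smooth Polyak--\L{}ojasiewicz problems with bounded stochastic gradients by a decaying term plus $C_0\gamma_n+C_1(1-\beta)^2$. Their constants do not depend on the step sizes $\gamma_n$, the second moment decay parameter $\beta$, or the regularization parameter $\eps\in[0,1]$. They do depend on a non-degeneracy assumption for every coordinate of the stochastic gradient.

We determine the best bound of this kind that holds without non-degeneracy. With $\delta=1-\beta$, the error is at most a decaying term plus a constant multiple of
\[
\frac{\gamma_n}{\delta}+\frac{\gamma_n^{1/4}\delta^{3/8}}{|\ln\delta|^{1/2}}+\frac{\delta}{|\ln\delta|},
\]
uniformly in $\eps\in[0,1]$. For small constant step sizes $\gamma\le\delta$ and $\eps=0$ we prove a matching lower bound in every sufficiently large fixed dimension. The best choice of $\beta$ therefore gives the worst-case error $\gamma^{5/11}|\ln\gamma|^{-4/11}$ instead of $\gamma$. For vanishing step sizes we identify the leading constant of the term $\delta/|\ln\delta|$ in every dimension. This order already occurs for a least squares objective in two variables with additive i.i.d.\ noise.
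\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The RMSprop optimizer \cite{TH}, whose normalization is also used by Adam \cite{KB}, is usually run with a regularization parameter $\eps$ close to $0$ and a second moment decay parameter $\beta$ close to $1$. Error estimates are informative there only if their constants stay bounded in both limits. Dereich and Jentzen \cite{DJ} proved such an estimate. Its constants involve the inverse of a lower bound on the size of every coordinate of the stochastic gradient. A single coordinate that is small most of the time, such as the weight of a rare feature, makes them arbitrarily large.

This article asks how much of that estimate survives when the constants may not depend on such a lower bound. We find that a bound uniform in $\eps$ still exists, but that both of its rates change. We determine the new rates up to constant factors.

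\subsection{The RMSprop method and the class of problems}

We use the setting of \cite{DJ}. An \emph{innovation} is a pair $(X,U)$ of a random variable $U$ and a product measurable map $(\theta,u)\mapsto X(\theta,u)\in\R^d$, $\theta\in\R^d$. Let $U_1,U_2,\dots$ be independent copies of $U$, with natural filtration $(\cF_n)$. For $\beta\in[1/2,1)$ we write throughout
\[
\delta=1-\beta,\qquad \Lambda=\ln(1/\delta),\qquad p=\delta/\Lambda,\qquad \delta_n=\delta/(1-\beta^n),\qquad \beta_n=1-\delta_n .
\]
Given $\eps\ge0$, non-increasing step sizes $\gamma_n>0$, an initial value $\theta_0$ and $v_0=0$, RMSprop is the coordinatewise recursion
\[
X_n=X(\theta_{n-1},U_n),\quad v_n=\beta_nv_{n-1}+\delta_nX_n^2,\quad Y_n=\frac{X_n}{\eps+\sqrt{v_n}},\quad \theta_n=\theta_{n-1}+\gamma_nY_n,
\]
where $0/0=0$. We put $t_n=\gamma_1+\dots+\gamma_n$. One has $\delta\le\delta_n\le\delta+1/n$ and, in each coordinate and for $0\le j<n$,
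\begin{equation}\label{eq:basic}
|Y_n|\le\delta^{-1/2},\qquad \delta\beta^jX_{n-j}^2\le v_n\le\beta^jv_{n-j}+\sum_{n-j<k\le n}\delta_n\beta^{n-k}X_k^2 .
\end{equation}
The weights in the last sum add up to at most $1$.

The class $\cP(d,C_X,L_f,\CL)$ consists of all problems $(F,X,U,V,\theta_0)$ with the following properties. The function $F\colon\R^d\to[0,\infty)$ has an $L_f$-Lipschitz gradient, the set $V\subseteq\R^d$ is measurable, and for all $\theta\in V$ and $i\le d$,
\[
\|X^{(i)}(\theta,U)\|_{L^\infty}\le C_X,\qquad \E[X(\theta,U)]=-\nabla F(\theta),\qquad F(\theta)\le\CL|\nabla F(\theta)|^2 .
\]
The error after $n$ steps is
\[
\varphi_n=\E[F(\theta_n)\1_{\{\tau\ge n\}}],\qquad\text{where }\tau=\inf\{n\ge0\colon\theta_n\notin V\}.
\]
In \cite{DJ} the innovation is in addition \emph{$(c_*,q)$-regular}, which means that $\E[\exp(-\lambda X^{(i)}(\theta,U)^2)]\le\exp(-\min\{c_*\lambda,q\})$ for all $\theta\in V$, $i\le d$ and $\lambda\ge0$. If $q+3\ln\beta$ is bounded below by a positive constant, then \cite[Theorem~1.1]{DJ} bounds $\varphi_n$ by a term that decays exponentially in $t_n$ plus
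\begin{equation}\label{eq:DJ}
C_0\gamma_n+C_1\delta^2 .
\end{equation}
The constants $C_0$ and $C_1$ given there grow like $c_*^{-3}$ as $c_*\to0$.

\subsection{Main results: Matching upper and lower bounds}

Without regularity, the role of \eqref{eq:DJ} is taken by
\begin{equation}\label{eq:R}
\cR(\gamma,\beta)=\frac\gamma\delta+\frac{\gamma^{1/4}\delta^{3/8}}{\Lambda^{1/2}}+\frac\delta\Lambda .
\end{equation}

\begin{theorem}[The optimal bound that is uniform in $\eps$]\label{thm:main}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $d\in\N$, $C_X,L_f,\CL,\Cd>0$ and $\eta=[2\CL(C_X+1)]^{-1}$. There is $C<\infty$ with the following property. Let $\beta\in[1/2,1)$ and $\eps\in[0,1]$. Let the step sizes satisfy $\gamma_1\le1/(2\eta)$ and
\begin{equation}\label{eq:dec}
\gamma_j\le\Cd\,\gamma_n\,e^{\eta(t_n-t_j)/2}\qquad(1<j\le n).
\end{equation}
Then for every problem in $\cP(d,C_X,L_f,\CL)$ and every $n\in\N$,
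\[
\varphi_n\le C\bigl(e^{-\eta t_n}+\cR(\gamma_n,\beta)\bigr).
\]
\item There are universal constants $d_0\in\N$ and $c,L>0$ with the following property. Let $d\ge d_0$, $\beta\in[1/2,1)$ and $\eps=0$. Let the step sizes be equal to a constant $\gamma\in(0,c]$, and let $n\ge1/\gamma$. Then there is a problem in $\cP(d,1,L,2)$ with $F(\theta_0)=0$, with $\tau>n$ almost surely, and with
\[
\varphi_n\ge c\min\{1,\cR(\gamma,\beta)\}.
\]
\end{enumerate}
\end{theorem}

Part (i) covers all step sizes admitted in \cite[Theorem~1.1]{DJ}, with the same $\eta$. Up to logarithms, the first term of \eqref{eq:R} dominates for $\gamma\ge\delta^{11/6}$, the second for $\delta^{5/2}\le\gamma\le\delta^{11/6}$, and the third for $\gamma\le\delta^{5/2}$.

The first term decreases in $\delta$ and the second increases. They balance at $\delta\asymp\gamma^{6/11}|\ln\gamma|^{4/11}$, where the third is smaller. Hence, for $d\ge d_0$, $\eps=0$ and constant step size $\gamma\to0$,
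\begin{equation}\label{eq:tuned}
\inf_{\beta\in[1/2,1)}\ \limsup_{n\to\infty}\ \sup_{\cP(d,1,L,2)}\varphi_n\ \asymp\ \gamma^{5/11}|\ln\gamma|^{-4/11}.
\end{equation}
With fixed regularity parameters, \eqref{eq:DJ} gives $O(\gamma)$ for this quantity.

The error that remains for vanishing step sizes is called the memory error in \cite{DJ}. For it we obtain the leading constant.

\begin{theorem}[The exact memory error]\label{thm:memory}
Let $d\in\N$, $\eps=0$ and $C_X,L_f,\CL>0$ with $2L_f\CL>1$. Let $\mathcal M(\beta)$ be the supremum of $\limsup_n\varphi_n$ over $\cP(d,C_X,L_f,\CL)$ and over all non-increasing step sizes with $\gamma_n\to0$ and $t_n\to\infty$. Then
\[
\lim_{\beta\uparrow1}\frac{|\ln(1-\beta)|}{1-\beta}\,\mathcal M(\beta)=(d-1)\,\CL\,C_X^2 .
\]
\end{theorem}

In the extremal problem, $d-1$ coordinates with tiny partial derivatives move uphill forever. The remaining coordinate has to compensate for them, and it can do so only if its own partial derivative is much larger.

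The scope of the lower bounds is as follows. The problems in Theorem~\ref{thm:main}(ii) depend on $\gamma$, $\beta$ and $n$. As in \cite{DJ}, no continuity of the innovation in $\theta$ is required. The constructions for the first two terms use extremely small innovations. They show that these terms are needed in a bound that is uniform in $\eps$, not that they are needed for a fixed $\eps>0$. The first and third terms are attained in dimension $3$. We do not know the least dimension in which the second is attained.

\subsection{Example: Least squares with additive noise}

The failure of the rate $(1-\beta)^2$ requires neither a discontinuous innovation nor $\eps=0$. For $\Gamma>0$ and $m\in\N$ consider the step sizes
\begin{equation}\label{eq:steps}
\gamma_n=\Gamma/(n+m\pi).
\end{equation}
The irrational shift matters only in the proof of Theorem~\ref{thm:memory}.

\begin{theorem}[Least squares in two variables]\label{thm:ls}
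There is a universal $c>0$ with the following property. Let $\beta\in[1-c,1)$, $\eps\in[0,p]$ and $\Gamma>0$. Let $I,\zeta_1,\zeta_2$ be independent, where $I$ is Bernoulli with parameter $p$ and $\zeta_1,\zeta_2$ are fair signs. Put $\theta_0=(0,1/10)$ and
\[
F(x,y)=\tfrac12(\sqrt p\,x+y)^2,\qquad X=-\nabla F+\bigl(p-I+\tfrac p4\zeta_1,\ \zeta_2\bigr).
\]
Then, for the step sizes \eqref{eq:steps} and all sufficiently large $m$,
\[
\P\Bigl(\forall n\colon\ c\,\frac{1-\beta}{|\ln(1-\beta)|}\le F(\theta_n)\le\frac1{32}\Bigr)\ge\frac12 .
\]
\end{theorem}

With $V=\{F\le1/8\}$ this problem belongs to $\cP(2,2,2,1/2)$. For $\Gamma=2/\eta$, condition \eqref{eq:dec} holds with $\Cd=2$. Each coordinate of $X$ has modulus at least $p/4$ with probability at least $1/2$. By \cite[Lemma~8.1]{DJ} the innovation is therefore $(c_*,q)$-regular with $q=(1-e^{-1})/2$ and $c_*=qp^2/16$. So, with all other parameters fixed, any valid constant $C_1$ in \eqref{eq:DJ} grows at least like $c_*^{-1/2}|\ln c_*|^{-2}$ as $c_*\to0$.

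\subsection{Related literature and novelty of this work}

The closest work is \cite{DJ}. We also draw on the following results.
\begin{itemize}
\item D\'efossez et al.\ \cite[Theorem~2]{DBBU} assume bounded gradients and no non-degeneracy. They bound time averages of $\E|\nabla F|^2$, with a remainder of order $\gamma+\delta^{1/2}$ and a transient term that grows like $\ln(1/\eps)$. Telescoping the logarithm of the normalization is an idea from \cite{WWB,DBBU}. For Adam with fixed $\eps>0$ on strongly convex problems, a squared memory error of order $\delta^2$ is established in \cite{DDJW}.
\item Reddi, Kale and Kumar \cite{RKK} discovered that rare large gradients can reverse the drift of Adam-type methods. Kim \cite{Kim} and Kar \cite{Kar} study how such gradients interact with the memory length $1/\delta$.
\item Jin et al.\ \cite{JZBW} prove sharp stationarity rates for Adam with heavy-tailed noise, with a positive initial accumulator and memory equal to the horizon. They raise the objective along a smooth staircase. We use this device for the first term of \eqref{eq:R}.
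\item Drori and Shamir \cite{DS} build hard objectives by smooth interpolation along the iterates. Storing information about the past in the iterate is used in \cite{SSK,HO}.
\end{itemize}

To our knowledge, Theorem~\ref{thm:main} is the first sharp error bound for this class that is uniform in $\eps$ and needs no non-degeneracy. The upper bound uses no inverse moments. It rests on a bounded potential that compares the normalization with the current partial derivative. The lower bound for the second term needs an objective whose slope in one coordinate can be switched on and off while that coordinate moves randomly. We obtain it from an embedding of the discrete Heisenberg group.

\subsection{Structure of the article}

Section~\ref{sec:potential} proves the potential inequality for one coordinate. Section~\ref{sec:upper} deduces the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:memory}. Section~\ref{sec:memory} proves Theorem~\ref{thm:ls} and the lower bound in Theorem~\ref{thm:memory}. Sections~\ref{sec:reduction} and~\ref{sec:pumps} prove Theorem~\ref{thm:main}(ii).

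\subsection{Use of large language models}

This article, including its proofs, was produced by a large language model.

\section{A potential inequality for one coordinate}\label{sec:potential}

This section bounds the first-order change of the objective caused by one coordinate in one step. Below, $u$ stands for the modulus of the partial derivative. The quantities $s$ and $S$ stand for the denominator of RMSprop before and after the current innovation is added.

Fix $\kappa\in(0,1/16]$, $B\ge1$, $\delta\in(0,e^{-2}]$, $\sigma>0$ and $M$ such that
\begin{equation}\label{eq:M}
1+8\kappa\le M\le\delta^{-1/2},\qquad \kappa M^2\ge2\sigma\Lambda/\delta .
\end{equation}
Put
\[
b=(1+\kappa)\delta,\qquad \bar u=\frac{b+4\sigma}\kappa,\qquad A=\frac{M}{\max\{1,\ln(\sqrt\delta/\bar u)\}},\qquad s_*=\delta^3\exp\Bigl(-\frac4{\kappa A\sqrt\delta}\Bigr).
\]
Since $\bar u\ge\delta$, we have $2M/\Lambda\le A\le M$. Let $\chi$ be $0$ on $[0,\bar u/2]$, $1$ on $[\bar u,\infty)$, and affine in between. For $u,s\ge0$ define
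\[
\lambda(u,s)=\min\{M,u/s\},\qquad \ell(u,s)=\ln_+\frac{u}{M(s\vee s_*)},\qquad Q(s)=\ln\frac B{s\vee s_*},
\]
where $u/0=\infty$ for $u>0$. Finally, let
\[
\Psi=\Psi_1+\Psi_2,\qquad \Psi_1(u,s)=\chi(u)\lambda(u,s),\qquad \Psi_2(u,s)=\frac{(u-\sigma)_+}{M\delta}\,\ell(u,s).
\]
Both $\Psi_1$ and $\Psi_2$ are non-negative, non-decreasing in $u$, and non-increasing in $s$.

\begin{prop}\label{prop:potential}
Let $f\in[-1,1]$, $u=|f|$, $u_-\in[0,1]$ and $s,s_-\in[0,B]$ satisfy $|u-u_-|\le\sigma^2$ and $s\ge e^{-b/2}s_-$. Let $Z\in[-1,1]$ and $S\in[0,B]$ be random variables with $\E[Z]=f$ and $S^2\ge s^2+\delta Z^2$. Put
\[
J=Q(s)-Q(S)\ge0,\qquad D(u)=\min\{(1-\kappa)u^2/B,\ \kappa Mu\}.
\]
Then
\[
\E[-fZ/S+\Psi(u,S)]-\Psi(u_-,s_-)\le-D(u)+2\delta^{3/2}+A(\1_{\{u\le\bar u\}}+2\kappa)\,\E[J].
\]
\end{prop}

\begin{proof}
The case $u=0$ is trivial, so let $u>0$. Write $\mu=u/M$, $I=\1_{\{s<\mu\}}$, $\lambda=\lambda(u,s)$, $\ell=\ell(u,s)$ and $Y=Z/S$.

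\emph{Step 1. A non-zero mean forces a small denominator to jump.}
Since $u\le\E|Z|$ and $|Z|\le1$, we have $\P(|Z|\ge u/2)\ge u/2$. On this event $S\ge\sqrt\delta\,u/2\ge\delta u$. Hence $\E[J]\ge\frac u2\ln_+(\delta u/(s\vee s_*))$, which gives
\begin{equation}\label{eq:haz1}
u\ell\le u\Lambda I+2\E[J].
\end{equation}
Treating $u\le\delta^2$ and $u>\delta^2$ separately, we also obtain from the definition of $s_*$ that
\begin{equation}\label{eq:haz2}
2u\delta^{-1/2}\le2\delta^{3/2}+\kappa A\,\E[J]\qquad\text{if }s<s_* .
\end{equation}

\emph{Step 2. The effect of the innovation.}
We claim that
\begin{equation}\label{eq:jump}
\E[-fY+\Psi(u,S)]-\Psi(u,s)\le-u\lambda+\frac{Mu}2I+2\delta^{3/2}+\Bigl(A\1_{\{u\le\bar u\}}+\kappa A+\frac\sigma{M\delta}\Bigr)\E[J].
\end{equation}
If $s<s_*$, the left side is at most $u\delta^{-1/2}\le-u\lambda+2u\delta^{-1/2}$, and \eqref{eq:haz2} applies.

Let $s\ge s_*$, so that $J=\ln(S/s)$. Since $0\le u/S-\lambda(u,S)\le(u/S)\1_{\{S<\mu\}}$,
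\begin{equation}\label{eq:split}
-fY\le-\sgn(f)Z\lambda+|Z|\bigl(\lambda-\lambda(u,S)\bigr)+u|Y|\1_{\{S<\mu\}} .
\end{equation}
The first term has expectation $-u\lambda$.

If $u>\bar u$, the second term is at most $\Psi_1(u,s)-\Psi_1(u,S)$. If $u\le\bar u$, write it as $Mt(1-1/R)$, where
\[
R=\frac{S\vee\mu}{s\vee\mu}\in[1,e^J],\qquad t=\frac{|Z|\mu}{s\vee\mu}\le\min\Bigl\{1,\frac R{R_0}\Bigr\},\qquad R_0=\frac{\sqrt\delta}{\bar u}.
\]
We have $t(1-1/R)\le\ln R/\max\{1,\ln R_0\}$. This is clear if $R_0\le e$ or $R\ge R_0$. In the remaining case, concavity of the logarithm gives $(R-1)/R_0\le\ln R/\ln R_0$. Thus the second term is at most $AJ$ when $u\le\bar u$.

For the third term, note that $\delta Y^2\le1-s^2/S^2\le2J$. Hence $u|Y|\le Mu/2+uJ/(M\delta)$. On $\{S<\mu\}$ we have $I=1$ and $J=\ell-\ell(u,S)$. So the third term in \eqref{eq:split} is at most
\[
\frac{Mu}2I+\Psi_2(u,s)-\Psi_2(u,S)+\frac\sigma{M\delta}J .
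\]
This proves \eqref{eq:jump}.

\emph{Step 3. The effect of the decay and of the change of the gradient.}
By monotonicity it suffices to treat $u_-=(u-\sigma^2)_+$ and $s_-=e^{b/2}s$. We have $\Psi_1(u,s)=0$ unless $u>\bar u/2$, and in that case
\[
\Psi_1(u,s)-\Psi_1(u_-,s_-)\le\lambda\Bigl(\frac{2\sigma^2}{\bar u}+\frac{\sigma^2}u+\frac b2\Bigr)\le u\lambda\Bigl(\frac{8\sigma^2}{\bar u^2}+\frac b{\bar u}\Bigr)\le\kappa u\lambda .
\]
Next, $\Psi_2(u,s)=0$ unless $I=1$ and $u>\sigma$. In that case $\sigma^2\le\sigma u$, and the derivative of $\Psi_2(\cdot,s_-)$ on $[u_-,u]$ is at most $(\ell+1)/(M\delta)$. Therefore
\[
\Psi_2(u,s)-\Psi_2(u_-,s_-)\le\frac{ub}{2M\delta}I+\frac{\sigma u(\ell+1)}{M\delta}I\le\Bigl(\frac12-3\kappa\Bigr)MuI+\kappa MuI+\frac{2\sigma}{M\delta}\E[J],
\]
where the second inequality uses \eqref{eq:M} and \eqref{eq:haz1}.

Add the last two bounds to \eqref{eq:jump}. By \eqref{eq:M}, $3\sigma/(M\delta)\le\kappa A$, so the coefficient of $\E[J]$ is as claimed. The drift terms add up to $-(1-\kappa)u\lambda+(1-2\kappa)MuI$. This equals $-\kappa Mu$ if $I=1$, and it is at most $-(1-\kappa)u^2/B$ if $I=0$.
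\end{proof}

\section{Upper bounds for the error}\label{sec:upper}

This section adds the potential of Section~\ref{sec:potential} to the objective and derives a one-step inequality for the sum. Two choices of the parameters then give the two upper bounds.

Dividing $X$, $F$, $\eps$ and $L_f$ by $C_X$ and multiplying $\CL$ by $C_X$ leaves the iterates unchanged. We perform this normalization, so that the innovations are bounded by $1$ on $V$. Let $B\ge1+\eps$ and $n_0=\lceil2/(\kappa\delta)\rceil$. If $\delta$ is small in terms of $\kappa$, then $-\ln\beta_n\le b$ for $n\ge n_0$.

Let $a\colon[0,1]\to[0,\infty)$ be Lipschitz with $a(u)\ge A(\1_{\{u\le\bar u\}}+2\kappa)$. On $\{\tau\ge n\}$ put
\begin{gather*}
u_n^i=|\partial_iF(\theta_{n-1})|,\qquad S_n^i=\eps+(v_n^{(i)})^{1/2},\qquad \Phi_n=\sum_{i=1}^d\bigl[\Psi(u_n^i,S_n^i)+a(u_n^i)Q(S_n^i)\bigr],\\
W_n=F(\theta_n)+\gamma_{n+1}\Phi_n,\qquad W_n'=F(\theta_n)+\gamma_n\Phi_n .
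\end{gather*}
Then $F(\theta_n)\le W_n\le W_n'$.

\begin{lemma}\label{lem:onestep}
Let $n>n_0$ and $L_f\sqrt{d/\delta}\,\gamma_{n-1}\le\sigma^2$. Then on $\{\tau\ge n\}$,
\[
\E[W_n'\mid\cF_{n-1}]-W_{n-1}\le\gamma_n\sum_{i=1}^d\Bigl[-D(u_n^i)+\frac b2a(u_n^i)+2\delta^{3/2}+\frac{L_f\gamma_n}{2\delta}+Q(0)\,|a(u_n^i)-a(u_{n-1}^i)|\Bigr].
\]
\end{lemma}

\begin{proof}
By smoothness and \eqref{eq:basic}, $F(\theta_n)\le F(\theta_{n-1})+\gamma_n\langle\nabla F(\theta_{n-1}),Y_n\rangle+dL_f\gamma_n^2/(2\delta)$ and $|u_n^i-u_{n-1}^i|\le\sigma^2$. Apply Proposition~\ref{prop:potential} conditionally on $\cF_{n-1}$, with
\[
Z=X_n^{(i)},\qquad S=S_n^i,\qquad s=\eps+(\beta_nv_{n-1}^{(i)})^{1/2},\qquad s_-=S_{n-1}^i,\qquad u_-=u_{n-1}^i .
\]
The term involving $J$ is absorbed, because $Q(S)=Q(s)-J\le Q(s_-)+b/2-J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Constants $C$ depend only on $d,C_X,L_f,\CL,\Cd$, and we write $\cR(\gamma)=\cR(\gamma,\beta)$. Take $B=1+1/C_X$, so that $2\eta=1/(\CL B)$ after the normalization.

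Smoothness and $F\ge0$ imply $|\nabla F|^2\le2L_fF$. Since $F\le d\,\CL$ on $V$, we obtain on $\{\tau\ge n\}$
\begin{equation}\label{eq:trivial}
F(\theta_n)\le2F(\theta_{n-1})+L_f|\theta_n-\theta_{n-1}|^2\le C(1+\gamma_n/\delta).
\end{equation}
This proves the claim if $\delta$ is bounded away from zero. So we assume that $\delta$ is small. Let $\kappa=1/16$.

\emph{Step 1. For all $n\ge j\ge n_0$,}
\begin{equation}\label{eq:block}
\varphi_n\le\tfrac54e^{-\frac32\eta(t_n-t_j)}\varphi_j+C\cR(\gamma_j).
\end{equation}
If $\gamma_j>\delta$, this follows from \eqref{eq:trivial}. Otherwise take
\[
\sigma^2=L_f\sqrt{d/\delta}\,\gamma_j,\qquad M=\max\{16,(32\sigma/p)^{1/2}\},\qquad a\equiv2A .
\]
Then $\sigma^2\le C\sqrt\delta$. Hence $M\Lambda\le\delta^{-1/2}$ for small $\delta$, and \eqref{eq:M} holds.

We first check that $A\delta\le C\cR(\gamma_j)$. If $\sigma^2\le\delta^{5/4}$, then $A\le CM/\Lambda$, and so $A\delta\le C(p+\sqrt{\sigma p})\le C\cR(\gamma_j)$. If $\sigma^2>\delta^{5/4}$, then
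\[
A\delta\le M\delta\le C(\delta+\sqrt{\sigma\delta\Lambda})\le C\sigma^2/\sqrt\delta\le C\gamma_j/\delta .
\]

Next we bound the potential. We have $AQ\le C\delta^{-1/2}$, $\Psi_1\le\delta^{-1/2}$ and $\ell\le Q$. Together with $AM\ge2M^2/\Lambda\ge\sigma/\delta$, this gives $\Psi_2(u,s)\le Cu/(\sigma\sqrt\delta)$. Thus, for $n\ge j$ and on $\{\tau\ge n\}$,
\[
W_n\le F(\theta_n)+C\bigl(\sigma^2+\sigma|\nabla F(\theta_{n-1})|\bigr)\le\tfrac54F(\theta_n)+C\sigma^2 .
\]
Here we used $|\nabla F(\theta_{n-1})|\le(2L_fF(\theta_n))^{1/2}+\sigma^2$.

Since $\kappa M\ge1$, for $n>j$ we have on $\{\tau\ge n\}$
\[
\sum_iD(u_n^i)\ge\tfrac{15}8\eta F(\theta_{n-1})\ge\tfrac32\eta W_{n-1}-C\sigma^2 .
\]
As $\sigma^2+\delta^{3/2}\le C\cR(\gamma_j)$, Lemma~\ref{lem:onestep} yields
\[
\E[W_n\1_{\{\tau\ge n\}}]\le(1-\tfrac32\eta\gamma_n)\,\E[W_{n-1}\1_{\{\tau\ge n-1\}}]+C\gamma_n\cR(\gamma_j).
\]
Iterating proves \eqref{eq:block}.

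\emph{Step 2. Iteration over blocks of training time.}
Let $n\ge n_0$, $T=2\ln(5/4)/\eta$ and $j_0=n$. As long as it exists, let $j_{r+1}$ be the largest $j\ge n_0$ with $t_{j_r}-t_j\ge T$. Then $t_{j_r}-t_{j_{r+1}}\in[T,T+1/(2\eta)]$, and the last index $j_*$ satisfies $t_{j_*}-t_{n_0}<T$. By \eqref{eq:block},
\[
\varphi_{j_r}\le e^{-\eta(t_{j_r}-t_{j_{r+1}})}\varphi_{j_{r+1}}+C\cR(\gamma_{j_{r+1}}).
\]
Since $\cR(\gamma)/\gamma$ is non-increasing, \eqref{eq:dec} gives $\cR(\gamma_j)\le C\cR(\gamma_n)e^{\eta(t_n-t_j)/2}$. Sum the resulting geometric series and use \eqref{eq:trivial} at $j_*$. We obtain
\[
\varphi_n\le Ce^{-\eta(t_n-t_{n\wedge n_0})}+C\cR(\gamma_n).
\]
By \eqref{eq:trivial} this also holds for $n<n_0$.

Finally, let $j$ be the largest index in $[2,n\wedge n_0]$ with $\gamma_j>\delta$, and let $j=1$ if there is none. Then $t_{n\wedge n_0}-t_j\le n_0\delta\le C$, so the exponential term is at most $Ce^{-\eta(t_n-t_j)}$. For $j=1$ this is at most $Ce^{-\eta t_n}$. For $j\ge2$ it is at most $C\gamma_n/\gamma_j\le C\gamma_n/\delta$ by \eqref{eq:dec}.
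\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:memory}]
Fix $\kappa\in(0,1/16]$ and let $\delta$ be small in terms of $\kappa$ and $d$. Take
\[
B=1,\qquad M=1+8\kappa,\qquad \sigma=\delta^2,\qquad a(u)=A\bigl(2\kappa+1-\chi(u/2)\bigr).
\]
Then $\bar u=O(\delta)$, so $A=(2+o(1))M/\Lambda$ and $Ab/2\le(1+10\kappa)p$. Put $G=(d-1+20d\kappa)p/(1-\kappa)$.

Suppose that $\tau\ge n$ and $|\nabla F(\theta_{n-1})|^2\ge G$. Then at least one $u_n^i$ exceeds $2\bar u$, and hence $\sum_i\frac b2a(u_n^i)\le(d-1+14d\kappa)p$. Also $D(u)\ge(1-\kappa)(u\wedge\kappa)^2$, so $\sum_iD(u_n^i)\ge(1-\kappa)G$. For fixed $\beta$, the last two terms in Lemma~\ref{lem:onestep} tend to zero uniformly as $n\to\infty$. Thus for large $n$, on this event,
\[
\E[W_n'\mid\cF_{n-1}]-W_{n-1}\le-\kappa p\gamma_n .
\]

From here on, constants may depend on $\beta$ and on the step sizes. The variables $Z_n=(W_n-\CL(G+\kappa p))_+\1_{\{\tau\ge n\}}$ are uniformly bounded. On $\{\tau\ge n\}$, both $W_{n-1}-F(\theta_{n-1})$ and $W_n'-W_{n-1}$ are $O(\gamma_n)$. So for large $n$, the conditions $\tau\ge n$ and $Z_{n-1}>0$ imply $|\nabla F(\theta_{n-1})|^2\ge G$. The inequality $(x+y)_+^2\le x_+^2+2x_+y+y^2$ now gives
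\[
\E[Z_n^2]\le(1-c\gamma_n)\E[Z_{n-1}^2]+O(\gamma_n^2)
\]
for some $c>0$. Hence $\E[Z_n^2]\to0$ and $\limsup_n\varphi_n\le\CL(G+\kappa p)$. Divide by $p$, let $\beta\uparrow1$ and then $\kappa\downarrow0$, and undo the normalization.
\end{proof}

\section{Lower bounds for the memory error}\label{sec:memory}

This section proves Theorem~\ref{thm:ls} and completes the proof of Theorem~\ref{thm:memory}. In both examples the residual is trapped in an interval away from zero. The first lemma reduces this to the sign of the drift near the endpoints. The second shows that rare outliers produce a drift of order one.

\begin{lemma}\label{lem:barrier}
Fix $a_1<a_2<a_3<a_4$, $K,\Gamma>0$ and $T\in\N$. For each $m$ let $\gamma_n$ be given by \eqref{eq:steps}, and let $r_n=r_{n-1}+\gamma_nZ_n$ be adapted, with $|Z_n|\le K$ and $r_0\in[a_2,a_3]$. Assume the following for all large $m$ and all $n\in T\N_0$: on $\{r_0,\dots,r_n\in[a_1,a_4]\}$, the block drift $\E[Z_{n+1}+\dots+Z_{n+T}\mid\cF_n]$ is non-negative if $r_n\le a_2$ and non-positive if $r_n\ge a_3$. Then $\P(\forall n\colon r_n\in[a_1,a_4])\to1$ as $m\to\infty$.
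\end{lemma}

\begin{proof}
The increment $r_{n+T}-r_n$ is $\gamma_{n+1}$ times the block drift, plus an error. The error consists of a martingale difference of size $O(\gamma_{n+1})$ and a term $O(\gamma_{n+1}^2)$. Since $\sum_n\gamma_n^2\to0$ as $m\to\infty$, Doob's inequality shows that the supremum of the partial sums of the errors tends to zero in probability.

Within one block the process moves by $o(1)$. To leave $[a_1,a_4]$, it must therefore cross $[a_1,a_2]$ or $[a_3,a_4]$ against the drift. This requires an accumulated error of at least $\min\{a_2-a_1,a_4-a_3\}-o(1)$.
\end{proof}

\begin{lemma}\label{lem:rare}
There are universal $\nu_0,c_0>0$ with the following property. Let $\beta\in[1/2,1)$, $0<\nu\le\min\{p,\nu_0\}$, $\eps\le\nu$ and $N\ge8/\nu$. Consider a coordinate with $|X_j|\le2$ for $j\le n+N$ and
\[
\P(X_j\in[\nu/2,2\nu]\mid\cF_{j-1})\ge1-2\nu\qquad(n<j\le n+N).
\]
Then $\E[Y_{n+1}+\dots+Y_{n+N}\mid\cF_n]\ge c_0N$.
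\end{lemma}

\begin{proof}
Let $T_0=\lceil3/\nu\rceil\le N/2$ and $t=\delta/\nu\ge\Lambda$. Then $\beta^{T_0}\le e^{-3t}\le\delta^2e^{-t}\le\nu^2$. Let $j\ge n+T_0$. With conditional probability at least $(1-2\nu)^{T_0}\ge e^{-7}$, the last $T_0$ innovations up to time $j$ lie in $[\nu/2,2\nu]$. Then $v_j\le8\nu^2$ by \eqref{eq:basic}, and $Y_j\ge1/8$.

On the other hand, the negative part of each $Y_j$ has conditional mean at most $2\nu\delta^{-1/2}\le2(\nu_0/\ln2)^{1/2}$. Choosing $\nu_0$ small proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ls}]
We apply Lemma~\ref{lem:barrier} to $r=\sqrt p\,x+y$, for which $Z_n=\sqrt p\,Y_n^{(1)}+Y_n^{(2)}$. We take $T=\lceil8/p\rceil$ and
\[
(a_1,a_2,a_3,a_4)=(c_1\sqrt p,\ 2c_1\sqrt p,\ 1/8,\ 1/4),
\]
with a small universal $c_1\le1/12$.

As long as $0\le r\le1/2$, we have $v_n^{(2)}\in[1/4,9/4]$ for $n\ge1$. The odd function $\psi(z)=z/(\eps+(\beta_nv^{(2)}_{n-1}+\delta_nz^2)^{1/2})$ then satisfies $0\le\psi'\le C$ on $[1/2,3/2]$. For $n\ge2$ also $\psi'\ge1/C$ there, because $\beta_n\ge1/3$. Hence
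\[
\E[Y_n^{(2)}\mid\cF_{n-1}]=-\tfrac12\bigl(\psi(1+r_{n-1})-\psi(1-r_{n-1})\bigr)
\]
lies in $[-Cr_{n-1},0]$, and it is at most $-r_{n-1}/C$ for $n\ge2$. Since $\sqrt p\,|Y_n^{(1)}|\le\Lambda^{-1/2}$, the block drift is negative on $[a_3,a_4]$ for small $\delta$ and large $m$.

In a block that starts in $[a_1,a_2]$ we have $0\le r\le3c_1\sqrt p$ for large $m$. So $X_n^{(1)}\in[p/2,5p/4]$ whenever $I=0$. By Lemma~\ref{lem:rare} with $\nu=p$, the block drift is at least $T\sqrt p\,(c_0-3Cc_1)$. This is positive for small $c_1$. Lemma~\ref{lem:barrier} completes the proof.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:memory}]
We may assume $C_X=1$ and $d\ge2$. For $\theta=(x_1,\dots,x_{d-1},y)$ put
\[
g=\frac{y+\sqrt\delta\,(x_1+\dots+x_{d-1})}{2\CL},\qquad F=\CL g^2,\qquad V=\{0\le g\le1\},\qquad \phi=\sqrt\delta\,g .
\]
Then $\partial_yF=g$ and $\partial_{x_i}F=\phi$. For small $\delta$ the gradient is $L_f$-Lipschitz, because $2L_f\CL>1$. We use the step sizes \eqref{eq:steps} and start at a point with $g=1/4$.

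\emph{Step 1. The innovation.}
On $V$, the innovation of $y$ takes the values $\pm1$ and has mean $-g$. Thus $y_n-y_0=\sum_{j\le n}\pm\gamma_j$ for $n\le\tau$. The $\gamma_j$ are linearly independent over $\mathbb Q$, since $\pi$ is transcendental. So $y_n$ determines $n$, and we may let the other innovations depend on time. At all other points we set $X=-\nabla F$.

If $g\ge1/4$, the innovation of $x_i$ is $-\phi$. If $g<1/4$, it follows a schedule of period $T_1+T_2$, where $T_1=\lceil\Lambda/\delta\rceil$ and $T_2=\lceil\Lambda^{3/4}/\delta\rceil$:
\begin{itemize}
\item in the first step of a period it takes the values $\pm1$ and has mean $-\phi$;
\item in the next $T_1-1$ steps it equals $-\phi$;
\item in the last $T_2$ steps it equals $-1$ with probability $(\phi+p)/(1+p)$, and $p$ otherwise.
\end{itemize}

\emph{Step 2. The drift.}
Fix $\kappa\in(0,1/4)$ and let $g_*=((d-1)p)^{1/2}$. We apply Lemma~\ref{lem:barrier} to $g$, with blocks of $\lceil\Lambda\rceil$ periods and with
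\[
(a_1,a_2,a_3,a_4)=((1-2\kappa)g_*,\ (1-\kappa)g_*,\ 1/2,\ 3/4).
\]
On $[a_3,a_4]$ the block drift is negative, since the $x_i$ decrease and $y$ has negative drift.

Condition on the past at the start of a block with $g\in[a_1,a_2]$. Asymptotic notation refers to $\delta\to0$, with $m$ so large that $g$ changes by a factor $1+o(1)$ within the block. We have $\phi\asymp\delta\Lambda^{-1/2}$, so $p=o(\phi)$ and $\phi T_2\to\infty$. Fix a coordinate $x_i$.

By \eqref{eq:basic}, the sum of $|Y|$ over the first $T_1$ steps of a period is
\[
O\Bigl(\delta^{-1/2}+\phi\delta^{-1/2}\sum_{j<T_1}\beta^{-j/2}\Bigr)=O(\delta^{-1/2}+\phi\delta^{-2})=o(1/\phi).
\]
The values $-1$ in the last $T_2$ steps contribute $O(\phi T_2\delta^{-1/2})=o(1/\phi)$ in expectation.

In all steps of a period except the first, $\E[X^2]\le\delta$. So \eqref{eq:basic} gives $\E[v]\le2\delta$ at the end of each period, and $\E[v]=O(\delta^2)$ after the first $T_1$ steps of the next one. At that time $v\le\Lambda\delta^2=\Lambda^3p^2$ with probability $1-o(1)$. After a further $\lceil4\delta^{-1}\ln\Lambda\rceil=o(1/\phi)$ steps with value $p$, we have $v\le(1+1/\Lambda)p^2$. From then until the first value $-1$, each step has $Y\ge1-o(1)$. Among the last $T_2$ steps, the expected number before the first value $-1$ is $(1+o(1))/\phi$.

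So every period of the block except the first contributes at least $(1-o(1))/\phi$ to $\E[\sum Y]$, and the first contributes at least $-o(1/\phi)$. A period has length $(1+o(1))/p$. The average drift of $2\CL g$ per step is therefore at least
\[
(1-o(1))(d-1)\sqrt\delta\,\frac p\phi-(1+o(1))g=(1-o(1))\frac{g_*^2}g-(1+o(1))g>0 .
\]
Letting $m\to\infty$ in Lemma~\ref{lem:barrier} gives $\mathcal M(\beta)\ge(1-2\kappa)^2(d-1)\CL\,p$ for small $\delta$. Since $\kappa$ is arbitrary, the proof is complete.
\end{proof}

\section{Reduction of the lower bound in Theorem~\ref{thm:main} to pumps}\label{sec:reduction}

In this section and the next, $\eps=0$, the step sizes equal $\gamma$, and $n\ge1/\gamma$ is fixed. We first show that innovations may depend on the whole past, at the cost of one dimension. We then reduce the lower bound to the task of raising an auxiliary function, which need not satisfy a Polyak--\L{}ojasiewicz inequality.

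A \emph{strategy} for a function $F$ on $\R^m$ assigns to each history $(X_1,\dots,X_{j-1})$, $j\le n$, a finitely supported law for $X_j$ on $[-1,1]^m$ with mean $-\nabla F(\theta_{j-1})$.

\begin{lemma}\label{lem:clock}
Let all partial derivatives of $F$ be bounded by $1$ on $V\subseteq\R^m$. Consider a strategy that keeps RMSprop in $V$ and whose different outcomes in step $1$ lead to different points. Regard $F$ as a function on $\R^{m+1}$ that ignores the last coordinate. Then there is an innovation on $\R^{m+1}$ with mean $-\nabla F$ and with coordinates bounded by $1$ on $V\times\R$, under which the first $m$ coordinates follow the strategy up to time $n$.
\end{lemma}

\begin{proof}
Give the new coordinate the innovation $\pm a$, with an independent fair sign. Here $a\in(0,1]$ may depend on the history and on the current outcome in the old coordinates. In step $1$ take $a=1$. In later steps the second moment is positive, so the length of the step is strictly increasing in $a$.

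There are finitely many histories. We can therefore choose the values $a$ one after another so that distinct histories of length at most $n$ end at distinct points. Let $U$ be uniform on $[0,1]$. At the endpoint of a history of length less than $n$, let $X(\theta,U)$ have the prescribed law. Elsewhere let $X=-\nabla F$.
\end{proof}

Our strategies use the following two-point laws. Suppose that a coordinate has prescribed mean $f\in[-1,1]$, and let $|a|\le1/2$. To \emph{aim at the value $a$} means to use the law on $\{a,\sgn(f-a)\}$ with mean $f$. An outcome other than $a$ is an \emph{outlier}. It equals $\pm1$ and has probability at most $2(|f|+|a|)$.

Let $v_{j-1}>0$ and $\delta_jY^2<1$. To \emph{aim at the displacement $\gamma Y$} in step $j$ means to aim at the value $a$ given by
\begin{equation}\label{eq:aim}
a=Y\sqrt{\tilde v},\qquad \tilde v=\frac{\beta_jv_{j-1}}{1-\delta_jY^2}.
\end{equation}
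If no outlier occurs, then $v_j=\tilde v$ and $Y_j=Y$.

For $\iota\in(0,1/2]$ put $N=\lfloor\iota/\gamma\rfloor$. Since $N\le n/2$,
\begin{equation}\label{eq:deltaj}
\delta_j\le\delta+2\gamma\qquad(j>n-N).
\end{equation}

\begin{defi}
Let $K\ge1$ and $\varrho>0$. A \emph{$K$-pump of rate $\varrho$} on $\R^m$ consists of a function $P\in C^1(\R^m)$ with
\[
P(0)=0,\qquad\nabla P(0)=0,\qquad\Lip(\nabla P)\le K,\qquad|\nabla P|\le\min\{1,K\sqrt\varrho\},
\]
and of a rule for the steps $n-N<j\le n$ of an RMSprop process $(\xi_j)$ in $\R^m$. The process starts at $\xi_{n-N}=0$, with second moments that are positive and sufficiently small. For arbitrary predictable factors $g_j\in[-1,1]$, the rule selects finitely supported laws on $[-1,1]^m$ with means $-g_j\nabla P(\xi_{j-1})$, and it guarantees
\[
\P\bigl(\iota\varrho/K\le P(\xi_n)\le K\iota\varrho\bigr)\ge1/K .
\]
\end{defi}

\begin{prop}\label{prop:reduction}
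For all $K\ge1$ and $m\in\N$ there are $\iota,c,L>0$, with $\iota$ depending only on $K$, such that the following holds. Let $\gamma\le c$, and suppose that there is a $K$-pump of rate $\varrho\in[\gamma^{2/3},1]$ on $\R^m$. Then there is a problem in $\cP(m+2,1,L,2)$ with $F(\theta_0)=0$, $\tau>n$ and $\varphi_n\ge c\varrho$.
\end{prop}

\begin{proof}
\emph{Step 1. The objective.}
Let $\iota\le1/(64K)$ and $r=(K\iota\varrho)^{1/2}\le1/8$. Fix $\zeta\in C_c^\infty((-1,1))$ with $\zeta(0)=1/4$ and $|\zeta|,|\zeta'|\le1/2$. On $\R^m\times\R$ put
\[
G(\xi,y)=y+r\,\zeta(y/r)\sin\bigl(P(\xi)/r^2\bigr),\qquad F=G^2/2 .
\]
Then $\partial_yG\in[1/2,3/2]$, so $F\le2|\nabla F|^2$ everywhere. Moreover $\nabla_\xi F=g\nabla P$, where $g=(G/r)\zeta(y/r)\cos(P/r^2)\in[-1,1]$.

We can write $F=y^2/2+r^2\Theta(y/r,P/r^2)$ for a fixed smooth function $\Theta$ with bounded derivatives. Since $|\nabla P|^2/r^2\le K/\iota$, the gradient of $F$ is Lipschitz with a constant $L$ depending only on $K$ and $\iota$. Note that $F=y^2/2$ if $|y|\ge r$ or $\xi=0$.

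Let $\alpha=\gamma\lfloor1/\gamma\rfloor\in[1/2,1]$ and $V=\{|y|\le\alpha\}$. On $V$ we have $|\partial_yF|\le\alpha$ and $|\nabla_\xi F|\le1$.

\emph{Step 2. The strategy.}
Start at the origin. The innovation of $y$ takes the values $\pm\alpha$, has mean $-\partial_yF$, and is conditionally independent of that of $\xi$. Thus $y$ moves by $\pm\gamma$ in each step. At $|y|=\alpha$ it moves inwards with probability one, so $V$ is never left.

In each coordinate of $\xi$, aim at a tiny value $a_0>0$ in step $1$ and at $-a_0$ in step $2$. An outlier occurs with probability $O(a_0+\gamma)\le1/2$. In that case use the deterministic innovation $-\nabla_\xi F$ from then on. Otherwise $\xi_2=0$, and the second moments equal $a_0^2$. Then use the innovation $0$ up to time $n-N$, and the rule of the pump afterwards. Lemma~\ref{lem:clock} turns this strategy into a problem in dimension $m+2$.

\emph{Step 3. The error.}
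Condition on the absence of outliers in the first two steps. For $2<j\le n-N$ we have $\E[y_j^2]=(1-2\gamma/\alpha)\E[y_{j-1}^2]+\gamma^2$. Hence $\E[y_{n-N}^2]\le\gamma$.

In each of the last $N$ steps, the drift of $y$ is at most $3\gamma(|y|+r)$ in modulus. The accumulated martingale part has $L^2$-norm at most $\gamma\sqrt N\le\sqrt\gamma$. Gronwall's inequality gives $\E|y_n|\le C(\sqrt\gamma+\iota r)$, with a universal $C$.

Since $|G|\ge\frac r4|\sin(P/r^2)|-\frac32|y|$, the guarantee of the pump implies
\[
\E|G(\xi_n,y_n)|\ge\frac r{8K^3}-C(\sqrt\gamma+\iota r).
\]
Choose $\iota$ small in terms of $K$, and then $c$ small. As $r^2\ge\iota\gamma^{2/3}$, the right side is at least $r/(16K^3)$. Jensen's inequality completes the proof.
\end{proof}

\section{Construction of the pumps}\label{sec:pumps}

This section constructs one pump for each term of \eqref{eq:R} and then proves Theorem~\ref{thm:main}(ii). Throughout, $\iota\in(0,1/2]$ is fixed and $\gamma$ is sufficiently small in terms of $\iota$. The constants $c$, $C$, $K$ and those hidden in $\asymp$ are universal. In particular they do not depend on $\iota$. Put
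\[
\varrho_1=\min\{1,\gamma/\delta\},\qquad \varrho_2=\gamma^{1/4}\delta^{3/8}\Lambda^{-1/2},\qquad h=\frac\gamma{2\sqrt{\delta\vee\gamma}} .
\]

Call a coordinate \emph{free} if the corresponding partial derivative of $P$ vanishes at all points that the rule intends to visit. By \eqref{eq:deltaj} we have $\delta_j(h/\gamma)^2\le3/4$. So a free coordinate can aim at any displacement in $[-h,h]$, and by \eqref{eq:aim} its second moment grows at most by the factor $4$ per step. If the initial second moments are small enough, the probability of any outlier in a free coordinate during the $N$ steps is as small as we wish. After such an outlier, the rules below use deterministic innovations.

\subsection{A staircase and a constant slope}

\begin{lemma}\label{lem:pump1}
There is a $K$-pump of rate $\varrho_1$ on $\R$.
\end{lemma}

\begin{proof}
Let $P(z)=hz-\frac{h^2}{2\pi}\sin(2\pi z/h)$. Then $|P''|\le2\pi$ and $|P'|\le2h=(\gamma\varrho_1)^{1/2}$. Aim at the displacement $h$ in every step. The coordinate is free, because $P'=0$ on $h\Z$. If no outlier occurs, the final value of $P$ is $Nh^2=\gamma N\varrho_1/4$.
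\end{proof}

\begin{lemma}\label{lem:pump3}
Let $\nu=\min\{p,\nu_0,c_0\iota/4\}$, with $\nu_0,c_0$ from Lemma~\ref{lem:rare}. If $\nu\ge\gamma^{2/3}$, then there is a $K$-pump of rate $\nu$ on $\R$.
\end{lemma}

\begin{proof}
Let $P(x)=\frac12\int_0^x\min\{t_+,\nu\}\,dt$, and aim at the value $\nu/2$ in every step. Outliers have probability at most $2\nu$, and $N\ge8/\nu$. Lemma~\ref{lem:rare} gives $\E[x_n]\ge c_0\gamma N$.

In all $N$ steps, $\delta\nu^2/4\le v_j\le1$. By \eqref{eq:deltaj},
\[
\delta Y_j^2\le1-\beta_jv_{j-1}/v_j\le\ln(v_j/v_{j-1})+C\delta .
\]
Sum this over all steps but the first, for which $\delta Y_j^2\le1$. With $t=\delta/\nu\ge\Lambda$ we have $1+\ln(4/(\delta\nu^2))=1+\ln4+3\Lambda+2\ln t\le Ct\le CN\delta$. Hence $\sum_jY_j^2\le CN$, and so $|x_n|\le C\gamma N$.

It follows that $\P(x_n\ge c_0\gamma N/2)\ge c$. On this event $x_n\ge\nu$ and $P(x_n)\asymp\nu x_n\asymp\iota\nu$.
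\end{proof}

\subsection{A slope that is switched on and off}

The idea for the second term is to let the second moment of a coordinate $x$ decay while its slope is zero. We then switch the slope on, push $x$ uphill, and switch the slope off. The switching is done by free coordinates. The push ends at a random time, so these coordinates must also record the position of $x$ and the height gained. Position, slope and height change according to the multiplication law of the Heisenberg group.

Let $\Z^3$ carry the product $ww'=(w_1+w_1',\,w_2+w_2',\,w_3+w_3'+w_2w_1')$. Let $\rho$ be the left-invariant word metric for the generators $(\pm1,0,0)$ and $(0,\pm1,0)$. A word of length $k$ has third coordinate at most $k^2$ in modulus. Applied to $w^{-1}w'$, this gives
\begin{equation}\label{eq:heis}
|w_3'-w_3-w_2(w_1'-w_1)|\le\rho(w,w')^2 .
\end{equation}
We use two classical theorems.

\emph{Assouad's theorem} \cite{Ass} states that if $(\mathcal X,\rho)$ is a doubling metric space and $\alpha\in(0,1)$, then $(\mathcal X,\rho^\alpha)$ admits a bi-Lipschitz embedding into a Euclidean space. Our metric is doubling, because balls of radius $R\ge1$ have cardinality $\asymp R^4$ \cite{Bass}. So there are a universal $m_0$ and a map $\Xi\colon\Z^3\to\R^{m_0}$ with $\Xi(0)=0$ and
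\begin{equation}\label{eq:assouad}
c\,\rho(w,w')^{23/24}\le|\Xi(w)-\Xi(w')|\le\tfrac12\rho(w,w')^{23/24}.
\end{equation}

\emph{Whitney's extension theorem} is used in the following form. Let $\cK\subseteq\R^m$ be closed. Let $P\colon\cK\to\R$ and $H\colon\cK\to\R^m$ satisfy $|P|\le C\varrho$, $|H|\le C\sqrt\varrho$, $\Lip(H)\le C$ and
\[
|P(\xi')-P(\xi)-\langle H(\xi),\xi'-\xi\rangle|\le C|\xi'-\xi|^2\qquad(\xi,\xi'\in\cK).
\]
Then $P$ has a $C^1$ extension to $\R^m$ with $\nabla P=H$ on $\cK$, $|\nabla P|\le C'\sqrt\varrho$ and $\Lip(\nabla P)\le C'$, where $C'$ depends only on $C$ and $m$. For $\varrho=1$ this is \cite[Chapter~VI, Theorem~4]{Stein}. The general case follows by scaling.

\begin{prop}\label{prop:pump2}
If $\varrho_2\ge\max\{\varrho_1,p\}$, then there is a $K$-pump of rate $\varrho_2$ on $\R^{m_0+2}$.
\end{prop}

\begin{proof}
\emph{Step 1. The scales.}
The inequality $\varrho_2\ge p$ means $\gamma\ge p^2\sqrt\delta$. So $\delta$ and $\varrho_2$ are small when $\gamma$ is small. The inequality $\varrho_2\ge\varrho_1$ then gives $\gamma\le\delta^{11/6}$. Hence $p^2\le2h\le\delta^{4/3}$ and $N\le\delta^{-3}$. Put
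\[
k=\lfloor h^{-1/2}\rfloor,\quad \omega=\tfrac12\sqrt{k/\Lambda},\quad \Delta=\frac h\omega=\frac\gamma{\sqrt{kp}},\quad T=\lceil8/p\rceil+3k,\quad N_c=\lfloor N/T\rfloor .
\]
Then $\delta^{-2/3}\le k\le2/p$ and $\delta^{-1/4}\le\omega\le\delta^{-1/2}$. Moreover $\omega=o(k)$, $T\asymp1/p$ and $N/T\to\infty$ as $\gamma\to0$. Consequently
\begin{equation}\label{eq:gain}
N_c\Delta\asymp\iota\sqrt{p/k}\asymp\iota\varrho_2 .
\end{equation}

\emph{Step 2. The function.}
Let $\cK\subseteq\R^{m_0+2}$ be the compact set of all points $\xi=(x,\,hw_2,\,h\Xi(w))$ with
\[
\rho(0,w)\le2N,\qquad0\le w_2\le k,\qquad|w_3|\le3k^2N_c,\qquad|x-\Delta w_1|\le3h .
\]
By \eqref{eq:assouad}, the point $\xi$ determines $w$. On $\cK$ define
\[
P(\xi)=h\Delta w_3+hw_2(x-\Delta w_1),\qquad H(\xi)=(hw_2,0,0).
\]
Then $\Lip(H)\le1$. Since $hk^2\le1$, we have $|P|\le4N_c\Delta\le C\varrho_2$ and $|H|\le1/k\le\sqrt{\varrho_2}$. A direct computation gives
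\begin{equation}\label{eq:taylor}
P(\xi')-P(\xi)-hw_2(x'-x)=h\Delta\bigl(w_3'-w_3-w_2(w_1'-w_1)\bigr)+h(w_2'-w_2)(x'-\Delta w_1').
\end{equation}
Write $\rho=\rho(w,w')\le4N$. Since $(4N)^{1/12}\le2\omega$, the bounds \eqref{eq:heis} and \eqref{eq:assouad} show that the first term on the right has modulus at most
\[
h^2\rho^2/\omega\le2h^2\rho^{23/12}\le C|\xi'-\xi|^2 .
\]
The second has modulus at most $3h^2|w_2'-w_2|\le3|\xi'-\xi|^2$, because $w_2'-w_2$ is an integer.

Whitney's theorem extends $P$ to a function with the properties required of a pump. As long as the process stays in $\cK$, all coordinates except $x$ are free. The prescribed mean $f$ of the innovation of $x$ then satisfies $|f|\le1/k$, and $f=0$ when $w_2=0$.

\emph{Step 3. The rule.}
We run $N_c$ cycles of length $T$ and rest during the remaining steps. A cycle consists of a \emph{rest} of $\lceil8/p\rceil$ steps, followed by three phases of $k$ steps each: \emph{switch on}, \emph{push} and \emph{switch off}.

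Let $e=x-\Delta w_1$. In each step, first multiply $w$ on the right by $(\sgn e,0,0)$ if $|e|\ge\Delta$. Then multiply it on the right by $(0,1,0)$ during switch on, and by $(0,-1,0)$ during switch off. The free coordinates aim at the position $(hw_2,h\Xi(w))$ of the new $w$. By \eqref{eq:assouad}, their displacements are at most $h$.

During a rest we have $w_2=0$, and the innovation of $x$ is $0$. In the other phases we use the first of the following instructions that applies.
\begin{enumerate}[label=(\alph*)]
\item If $x$ had an outlier in the preceding $\lceil4\omega\rceil$ steps, use the deterministic innovation $f$.
\item In a push, if $x$ has had no outlier in the current cycle, aim at the displacement $\Delta$.
\item Aim at the value $0$.
\end{enumerate}

After a rest, the second moment of $x$ lies in $(0,\delta^8]$. In (b) we have $\delta_j(\Delta/\gamma)^2\le3\Lambda/k$. By \eqref{eq:aim}, the second moment stays below $\delta^8(1-3\Lambda/k)^{-k}\le\delta^4$ until the first outlier. So the values aimed at are at most $\delta^{3/2}\le1/k$. In every step, an outlier of $x$ therefore has probability at most $4/k$.

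\emph{Step 4. The process stays in $\cK$ until a free coordinate has an outlier.}
The conditions on $\rho(0,w)$ and $w_2$ are clear. The coordinate $w_3$ changes by at most $k$ per step, and only outside the rests. Hence $|w_3|\le3k^2N_c$. It remains to bound $e$, which satisfies
\[
|e_j|\le\max\{|e_{j-1}|-\Delta,\ \Delta\}+|x_j-x_{j-1}| .
\]
Steps of length at most $\Delta$ preserve the bound $|e|\le2\Delta$. An outlier moves $x$ by at most $\gamma\delta^{-1/2}=2h$, so it leads to $|e|\le\Delta+2h\le3h$. During the next $\lceil4\omega\rceil$ steps the second moment of $x$ is at least $\delta\beta^{5\omega}\ge\delta/4$. Each of these steps therefore moves $x$ by at most $4h/k\le\Delta/2$. They keep $|e|\le3h$ and restore $|e|\le2\Delta$ before another outlier can occur.

\emph{Step 5. The gain.}
For two consecutive states, the first term on the right of \eqref{eq:taylor} vanishes. So a step changes $P$ by $hw_2(x'-x)$, up to an error of at most $3h^2$ in each switching step.

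With conditional probability at least $(1-4/k)^{2k}\ge e^{-9}$, the coordinate $x$ has no outlier during switch on and push of a given cycle. The push then raises $P$ by $hk\cdot k\Delta\ge\Delta/2$.

Decreases of $P$ have two sources. The switching errors amount to at most $6kh^2\le6h/k$ per cycle. An outlier, together with the following steps of type (a), moves $x$ by at most $5h$ and so costs at most $5h/k$. A cycle contains at most $12$ outliers in expectation. The expected loss per cycle is thus at most $66h/k=o(\Delta)$.

Let $\Omega_0$ be the event that no free coordinate has an outlier. We may assume $\P(\Omega_0^c)\le e^{-10}$. Then $\E[P(\xi_n)\1_{\Omega_0}]\ge cN_c\Delta$, while $|P(\xi_n)|\le4N_c\Delta$ on $\Omega_0$. Hence $P(\xi_n)\asymp N_c\Delta$ with probability bounded below by a universal constant. Together with \eqref{eq:gain}, this completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
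Let $K$ be a universal constant that works for all three pumps, and choose $\iota$ by Proposition~\ref{prop:reduction}. Let $\varrho=\max\{\varrho_1,\varrho_2,p\}$, so that $\varrho\ge\frac13\min\{1,\cR(\gamma,\beta)\}$.

For small $\gamma$ we have $\gamma^{2/3}\le\varrho\le1$. Indeed, $\varrho_1\ge\gamma^{2/3}$ if $\delta\le\gamma^{1/3}$, and $p\ge\gamma^{2/3}$ otherwise. If $\varrho=\varrho_1$, use Lemma~\ref{lem:pump1}. If $\varrho=\varrho_2$, use Proposition~\ref{prop:pump2}. If $\varrho=p$, use Lemma~\ref{lem:pump3}; its rate $\nu$ is at least $\gamma^{2/3}$ for small $\gamma$, and at least a universal multiple of $p$.

In each case Proposition~\ref{prop:reduction} gives the required problem in dimension at most $d_0=m_0+4$. Further coordinates, on which $F$ does not depend, receive the innovation $0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ass} P.~Assouad. Plongements lipschitziens dans $\R^n$. \emph{Bull. Soc. Math. France} 111 (1983), 429--448.

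\bibitem{Bass} H.~Bass. The degree of polynomial growth of finitely generated nilpotent groups. \emph{Proc. London Math. Soc.} (3) 25 (1972), 603--614.

\bibitem{DBBU} A.~D\'efossez, L.~Bottou, F.~Bach, and N.~Usunier. A simple convergence proof of Adam and Adagrad. \emph{Transactions on Machine Learning Research}, 2022.

\bibitem{DDJW} S.~Dereich, T.~Do, A.~Jentzen, and P.~von Wurstemberger. Adam symmetry theorem: characterization of the convergence of the stochastic Adam optimizer. arXiv:2511.06675, 2025.

\bibitem{DJ} S.~Dereich and A.~Jentzen. Convergence rates for the RMSprop optimizer with full control of the hyperparameters. arXiv:2608.30382, 2026.

\bibitem{DS} Y.~Drori and O.~Shamir. The complexity of finding stationary points with stochastic gradient descent. arXiv:1910.01845, 2019.

\bibitem{HO} H.~Hu and Y.~Ouyang. Stochastic interpolation via a polynomial-size semidefinite program. arXiv:2612.00831, 2026.

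\bibitem{JZBW} R.~Jin, H.~Zhou, X.~Bai, and Z.~Wang. The heavy tail behavior of Adam: sharp rates and a phase transition at $p=6/5$. arXiv:2612.33258, 2026.

\bibitem{Kar} S.~Kar. Why adaptive optimizers underestimate rare tokens. arXiv:2609.37535, 2026.

\bibitem{Kim} J.~Kim. Second-moment memory in coordinatewise Adam. arXiv:2608.15824, 2026.

\bibitem{KB} D.~P. Kingma and J.~Ba. Adam: a method for stochastic optimization. arXiv:1412.6980, 2014.

\bibitem{RKK} S.~J. Reddi, S.~Kale, and S.~Kumar. On the convergence of Adam and beyond. \emph{ICLR}, 2018.

\bibitem{SSK} M.~Schliserman, U.~Sherman, and T.~Koren. The dimension strikes back with gradients: generalization of gradient methods in stochastic convex optimization. arXiv:2401.12058, 2024.

\bibitem{Stein} E.~M. Stein. \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press, 1970.

\bibitem{TH} T.~Tieleman and G.~Hinton. Lecture 6.5, RMSProp. \emph{COURSERA: Neural Networks for Machine Learning}, 2012.

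\bibitem{WWB} R.~Ward, X.~Wu, and L.~Bottou. AdaGrad stepsizes: sharp convergence over nonconvex landscapes. \emph{ICML}, 2019.

\end{thebibliography}
\end{document}
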